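# Tight Exponential Query Complexity of Bilevel Optimization with a Nonconvex PŁ Lower Level and Convex Solution Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems whose lower level has a Lipschitz gradient and satisfies the Polyak-Łojasiewicz (PŁ) condition are often handled by computing Karush-Kuhn-Tucker (KKT) points of a relaxed problem, at a cost independent of the dimension. We determine the cost of reaching stationarity for the bilevel problem itself. Suppose that the lower level has dimension $n$, PŁ constant $\mu$, and curvature between $-\rho$ and $L$, and let $K=(1+\rho/\mu)/(1+\rho/L)$. At accuracy of order $1/n$, every randomized first-order method needs $K^{n/2}$ queries, up to polynomial factors. This holds even when the upper level is a strongly convex quadratic and the lower-level solution set is a segment. Conversely, we give a method that uses $K^{n/2}$ queries, up to polynomial factors, whenever the solution sets are bounded and convex and the upper level is convex in the lower-level variable. For a fixed upper-level variable and arbitrary solution sets, we also identify a sharp threshold. Any relative stationarity factor above $\sqrt K$ is attainable at a dimension-independent cost, while any fixed factor below $\sqrt K$ requires exponentially many queries. The hard lower-level functions are not twice differentiable.

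## 1 Introduction

We consider the constrained problem

$$\min_{x\in\mathcal X,\;y\in\mathbb R^n} f(x,y)\quad\text{s.t.}\quad g(x,y)-g^*(x)\le\delta, \tag{1}$$

where $\mathcal X\subset\mathbb R^m$ is convex and compact and $g^*(x)\triangleq\min_y g(x,y)$. Both functions have Lipschitz gradients, and $g$ satisfies the PŁ condition in $y$. For $\delta>0$, problem (1) relaxes the bilevel optimization (BO) problem

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x)\triangleq\min_{y\in\mathcal S(x)}f(x,y),\qquad \mathcal S(x)\triangleq\arg\min_y g(x,y), \tag{2}$$

with upper-level (UL) objective $f$ and lower-level (LL) objective $g$.

Lu [1] proposed the smoothed first-order Lagrangian method (SLM) for (1) and gave a dimension-independent rate of convergence to KKT points. A main motivation was to handle BO problems whose LL is nonconvex and has several solutions. This raises the question of whether (2) itself is tractable under these assumptions.

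We show that it is not, and we find the exact exponential rate. Let $\mu$ be the PŁ constant, and let the curvature of $g(x,\cdot)$ lie between $-\rho$ and $L$. The governing quantity is

$$K\triangleq\frac{1+\rho/\mu}{1+\rho/L}. \tag{3}$$

A convex LL has $K=1$. If only $L$-smoothness is known, as in [1], then $\rho=L$ and $K=(\kappa+1)/2$, where $\kappa\triangleq L/\mu$.

Table 1: Guarantees for BO with several LL solutions. Costs are shown only through their dependence on $n$.

| Work | Main further requirements | Solution concept | Cost |
|---|---|---|---|
| SLM [1] | local regularity | KKT point of (1) | independent of $n$ |
| [6] | Lipschitz Hessians, PŁ penalty function | stationary for $\varphi$ | independent of $n$ |
| [7] | second-order regularity, convex $\mathcal S(x)$ | Clarke stationary for $\varphi$ | counted in evaluations of $\varphi$ |
| [8] | definability, global penalized LL solves | Goldstein stationary for $\varphi$ | counted in outer iterations |
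| Theorem 1 | accuracy $1/(16n)$ | Goldstein stationary for $\varphi$ | at least $K^{n/2}/\mathrm{poly}$ |
| Corollary 1 | bounded convex $\mathcal S(x)$, convex $f(x,\cdot)$ | Goldstein stationary for $\varphi$ | at most $K^{n/2}\cdot\mathrm{poly}$ |

### 1.1 Related Work

**Value-Function Methods.** Penalty and primal-dual methods under the PŁ condition [1, 2, 3] reach stationary points of a reformulation. So do methods for weakly convex LL problems [4]. Guarantees for $\varphi$ itself have needed more. The analyses in [5, 6] assume an error bound or the PŁ condition for the penalized LL objective. Chen, Li and So [7] treat convex solution sets under second-order regularity, given a subroutine that evaluates $\varphi$.

Yang, Jiang and Yue [8] show that penalty iterations can converge to points that are not stationary for $\varphi$. They repair this by randomization, assuming that the penalized LL problem is solved globally. Our lower bound shows that, with Lipschitz gradients and the PŁ condition alone, no repair runs in subexponential time.

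**Hardness Results.** Zero-respecting methods can fail when the LL is convex but has no growth condition [6, 9]. General polynomial BO is computationally hard [10]. Replacing strong convexity by the PŁ condition costs a factor of order $\sqrt\kappa$ in minimization [11] and in minimax optimization [12]. For BO we obtain an exponential separation, which to our knowledge is the first under these assumptions.

**Geometry of PŁ Functions.** A twice continuously differentiable PŁ function with a bounded solution set has a unique minimizer [13]; see also [14]. Bounded non-singleton solution sets therefore occur only in the less regular setting studied here.

**Techniques.** Hiding information in a small spherical cap is a classical device [15], used in [16] to obtain thresholds for approximately convex optimization. Our hard function applies Lasry-Lions regularization [17] to squared distance functions, whose PŁ property is studied in [18].

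The averaging step in our method comes from [19, 1]. Path-length bounds of order $\sqrt\kappa$ under the PŁ condition are known [20, 21], as is the transfer of such conditions to Moreau envelopes [22]. We use optimization from membership tests [23] and randomized smoothing [24] as black boxes.

### 1.2 Main Contributions of This Work

▶ **Lower bound.** Finding an $\epsilon$-stationary point of (2) requires $\frac13((1-16\epsilon)K)^{(n-2)/2}$ queries whenever $(1-16\epsilon)K>1$. The instances satisfy assumptions A1-A5 of [1] and are convex quadratic programs over convex sets. For large constant $K$, the problem remains hard when the code of $g$ is given, unless $\mathrm{NP}=\mathrm{RP}$.

▶ **Matching upper bound.** If the sets $\mathcal S(x)$ are bounded and convex and $f(x,\cdot)$ is convex, then $K^{n/2}$ queries suffice, up to polynomial factors. The function $\varphi$ may be nonconvex.

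▶ **Sharp threshold.** For fixed $x$, with no convexity assumption, a smoothed iteration attains any relative stationarity factor above $\sqrt K$ at a dimension-independent cost. Every fixed smaller factor has exponential cost.

Complete proofs are given in the supplementary material.

**Notations:** $\mathcal B(r)$ is the closed Euclidean ball of radius $r$ about the origin. The projection onto $\mathcal X$ is $\mathcal P_{\mathcal X}$, and its normal cone is $N_{\mathcal X}$. The first coordinate vector of $\mathbb R^n$ is $e$. We assume $n\ge3$ throughout.

## 2 Smoothed Probing Method

The method has three layers. In the first two, $x$ is fixed and we write $f(y)$, $g(y)$ and $\mathcal S$.

### 2.1 Bottom-Layer

This layer approximately projects a point $w$ onto $\mathcal S$. For $\gamma\in(0,1/8]$ and $\eta\in(0,1]$, set

$$p=\rho+\gamma\mu,\qquad \beta=\gamma(1+p/L),\qquad \alpha=(1+6\gamma)\sqrt K. \tag{4}$$

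Start from $z^0=w$. Given $z^r$, run $\lceil(6\kappa/\gamma)\log(1/\gamma)\rceil$ gradient steps on $g(y)+\frac p2\|y-z^r\|^2$, starting at $z^r$ with step-size $1/(L+p)$. Call the result $y^r$, and update

$$z^{r+1}=z^r+\beta(y^r-z^r). \tag{5}$$

The output after $\lceil(4K/\gamma)\log(\alpha/\eta)\rceil$ updates is denoted by $\Pi(w)$.

*Remark 1.* Update (5) is the smoothing step of SLM, with $p$ taken just above $\rho$. It is this choice that produces the factor $\sqrt K$ in place of $\sqrt\kappa$.

### 2.2 Medium-Layer

This layer minimizes $f$ over a convex set $\mathcal S$. It uses parameters $N,h,\Gamma,\zeta,M$, fixed in Section D.1. It calls $\Pi$ with $\gamma=1/(6n)$, so that $\alpha=(1+1/n)\sqrt K$, and with $\eta$ small enough that every output is within $\zeta$ of $\mathcal S$.

We keep a list of outputs $q_1,\dots,q_i$, with mean $b$ and scatter matrix $\Sigma=\sum_l(q_l-b)(q_l-b)^\top$. A point $q$ is called *new* if

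$$(q-b)^\top(\Sigma+\zeta^2I)^{-1}(q-b)\ge2. \tag{6}$$

Each round begins by choosing $t\in\{\Gamma^{-2},\Gamma^{-4},\dots,\Gamma^{-2(n+1)}\}$ such that $\Sigma^{1/2}$ has no eigenvalue in $(t/\Gamma,t\Gamma)$. Such a $t$ exists because these $n+1$ intervals are disjoint.

Let $V$ be the span of the $k$ orthonormal eigenvectors whose eigenvalues are at least $t\Gamma$. Let $A\in\mathbb R^{n\times k}$ have these eigenvectors, multiplied by their eigenvalues, as its columns. Every $y$ can be written uniquely as

$$y=b+A\,a(y)+y^\perp,\qquad a(y)\in\mathbb R^k,\quad y^\perp\in V^\perp.$$

We optimize over the convex set $C\triangleq a(\mathcal S)\cap[-3,3]^k$ by the ellipsoid method, using the following membership test:

$$\text{accept } a\iff \|a\|_\infty\le3\ \text{ and }\ \|\Pi(b+Aa)-(b+Aa)\|\le\alpha ht. \tag{7}$$

**Algorithm 1** Smoothed probing at a fixed $x$

1. Initialize the list with $\Pi(0)$.
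2. Compute $b,\Sigma,t,V,A$.
3. *Probe.* If $V\ne\mathbb R^n$, draw $M$ independent uniform unit vectors $u\in V^\perp$. If some $\Pi(b+tu)$ is new, append one such point and go to step 2.
4. *Extend.* Maximize each of the $2k$ functions $\pm a_j$ over $C$ to accuracy $1/4$. If $\Pi(b+Aa)$ is new for one of the resulting points $a$, append it and go to step 2.
5. *Select.* Minimize $f(b+Aa)$ over $C$ to accuracy $\epsilon/4$, and return $\Pi(b+Aa)$.

### 2.3 Top-Layer

The variable $x$ is updated by $x^+=\mathcal P_{\mathcal X}(x-d/\Lambda)$, where $\Lambda$ is fixed in Section D.5. The vector $d$ is an average of independent estimates

$$\frac m{2\epsilon}\big(\varphi(x+\epsilon\xi)-\varphi(x-\epsilon\xi)\big)\xi, \tag{8}$$

with $\xi$ uniform on the unit sphere. The values of $\varphi$ are supplied by Algorithm 1.

## 3 Theoretical Complexity Results

### 3.1 Assumptions

A1. (Smoothness) The functions $f,g$ on $\mathbb R^m\times\mathbb R^n$ have $L_f$- and $L_g$-Lipschitz gradients, $f$ is bounded below, and $\mathcal X$ is convex and compact.

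A2. (Curvature) For constants $0\le\rho\le L\le L_g$ and all $x,y,d$,

$$-\tfrac\rho2\|d\|^2\le g(x,y+d)-g(x,y)-\langle\nabla_yg(x,y),d\rangle\le\tfrac L2\|d\|^2.$$

A3. (PŁ condition) Each $\mathcal S(x)$ is nonempty, and $\|\nabla_yg(x,y)\|^2\ge2\mu(g(x,y)-g^*(x))$ for all $x,y$, where $0<\mu\le L$.

A4. (Convex selection) For every $x$, the function $f(x,\cdot)$ is convex, and $\mathcal S(x)$ is a convex subset of $\mathcal B(R)$.

*Remark 2.* A1 implies A2 with $\rho=L=L_g$. A4 makes the problem defining $\varphi(x)$ a convex program, but it allows $g(x,\cdot)$ to be nonconvex. Under A4, we let $\ell_f$ bound $\|\nabla f\|$ on $(\mathcal X+\mathcal B(1))\times\mathcal B(R+1)$.

A *query* returns the values and gradients of $f$ and $g$ at one point. Algorithms know the constants above and may be adaptive and randomized.

We call $x\in\mathcal X$ *$\epsilon$-stationary* if

$$\operatorname{dist}\big(0,\partial_\epsilon\varphi(x)+N_{\mathcal X}(x)\big)\le\epsilon.$$

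Here $\partial_\epsilon\varphi(x)$ is the Goldstein subdifferential: the convex hull of the Clarke subgradients at points within distance $\epsilon$ of $x$.

### 3.2 Query Complexity of the BO Problem

**Theorem 1.** *(Lower Bound) Let $0<\mu<L$, $0<\rho\le L$ and $\epsilon>0$ satisfy $(1-16\epsilon)K>1$. There is a family of instances with $\mathcal X=[0,1]$ that satisfy A1-A4 with $L_f=3$, $L_g=L$ and $R=1$. In this family, $f$ is one fixed strongly convex quadratic, and $\mathcal S(x)$ is a point or a segment independent of $x$.*

*If an algorithm makes at most $T$ queries and returns an $\epsilon$-stationary point with probability at least $2/3$ on each of these instances, then*

$$T\ge\tfrac13\big((1-16\epsilon)K\big)^{(n-2)/2}.$$

**Theorem 2.** *(Upper Bound at a Fixed $x$) Suppose that A1-A4 hold, and let $x\in\mathcal X+\mathcal B(1)$ and $\epsilon,\omega\in(0,1)$. With probability at least $1-\omega$, Algorithm 1 returns $q$ with*

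$$\operatorname{dist}(q,\mathcal S(x))\le\epsilon,\qquad |f(x,q)-\varphi(x)|\le\epsilon.$$

*The number of queries is at most*

$$K^{n/2}\cdot\mathrm{poly}\Big(n,\ \kappa,\ \log\frac{(1+R)(1+\ell_f+L_f)}{\epsilon\omega}\Big).$$

**Corollary 1.** *(Upper Bound for Problem (2)) Under A1-A4 and for $\epsilon\in(0,1)$, an $\epsilon$-stationary point can be found with probability at least $2/3$ using*

$$K^{n/2}\cdot\mathrm{poly}(m,\ n,\ L_g/\mu,\ R,\ \ell_f,\ L_f,\ \operatorname{diam}\mathcal X,\ 1/\epsilon)$$

*queries.*

*Remark 3.* For $\epsilon\le1/(16n)$ and $K>n/(n-1)$, Theorem 1 gives $T\ge K^{n/2-1}/5$. For smaller $K$, we have $K^{n/2}<2$. Hence, at such accuracies, the complexity under A1-A4 is $K^{n/2}$ up to polynomial factors. With only $L$-smoothness known, this is $((\kappa+1)/2)^{n/2}$.

If $\kappa\ge2$, then $\rho/(4\mu)\le K-1\le\rho/\mu$. In that case, when $1/\epsilon\ge16n$ and all parameters are polynomially bounded, the complexity is polynomial exactly when $\rho/\mu=\mathcal O((\log n)/n)$.

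**Corollary 2.** *(Computational Hardness) There is an absolute constant $K_0$ with the following property. Fix rational $\mu,\rho,L$ with $K\ge K_0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a $1/32$-stationary point, with probability at least $2/3$, on all instances satisfying A1-A4. This holds even if the algorithm is given programs that evaluate $f$, $g$ and their gradients to any precision in polynomial time.*

### 3.3 Threshold for Subexponential Methods

We now fix $x$ and drop A4, so that both $f$ and $\mathcal S$ may be nonconvex. Define

$$\mathcal G(y)\triangleq\|\nabla f(y)\|^2-L_f^2\operatorname{dist}^2\big(y-\nabla f(y)/L_f,\ \mathcal S\big).$$

For $y\in\mathcal S$, this is the proximal stationarity measure of [20]. It depends on $g$ only through $\mathcal S$. When $\mathcal S$ is affine, it equals the squared norm of the component of $\nabla f(y)$ along $\mathcal S$.

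For $\alpha\ge1$, we call $y$ *$(\alpha,\epsilon)$-stationary* if

$$\operatorname{dist}(y,\mathcal S)\le\epsilon,\qquad \mathcal G(y)\le(1-\alpha^{-2})\|\nabla f(y)\|^2+\epsilon^2.$$

The case $\alpha=1$ is ordinary approximate stationarity.

**Theorem 3.** *(Sharp Threshold) Fix $x$.*

*(a) Suppose that A1-A3 hold, and let $\alpha=(1+6\gamma)\sqrt K$ with $\gamma\in(0,1/8]$. Start from any $y^0$ within $\epsilon$ of $\mathcal S$, and let $\Delta=f(y^0)-\inf f$. Then the iteration $y^{r+1}=\Pi(y^r-\nabla f(y^r)/L_f)$ finds an $(\alpha,\epsilon)$-stationary point with*

$$\widetilde{\mathcal O}\big(\kappa K\gamma^{-2}(1+L_f\Delta/\epsilon^2)\big)$$

*queries. The hidden logarithmic factors do not depend on $n$.*

*(b) Let $1\le\alpha<\alpha'<\sqrt K$ and $0<\epsilon\le(1-\alpha/\alpha')/(2\sqrt K)$. Suppose that an algorithm makes at most $T$ queries and finds an $(\alpha,\epsilon)$-stationary point with probability at least $2/3$ on all instances satisfying A1-A3. Then*

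$$T+1\ge\tfrac23\,(K/\alpha'^2)^{(n-2)/2}.$$

*This holds already for $f(y)=\frac12\|y-e\|^2$, with $L_f=1$ and $\mathcal S$ a segment containing the origin.*

## 4 Proof Sketch

Both bounds come from one angle, namely $\arcsin(1/\sqrt K)$. A segment of solutions can be made invisible outside a cone with this half-angle. Conversely, a probe inside any slightly narrower cone detects it.

### 4.1 Approximate Projection

**Lemma 1.** *Under A2 and A3, the bottom layer satisfies*

$$\|\Pi(w)-w\|\le\alpha\operatorname{dist}(w,\mathcal S),\qquad \operatorname{dist}(\Pi(w),\mathcal S)\le\eta\operatorname{dist}(w,\mathcal S).$$

The proof views (5) as gradient descent on a Moreau envelope. For this envelope, the ratio of upper curvature to PŁ constant is at most $(1+\gamma)K$.

### 4.2 Hiding a Segment

For a unit vector $v$, define

$$\mathcal S_v\triangleq\{sv:0\le s\le1\},\qquad W_v\triangleq\{y:\operatorname{dist}(y,\mathbb Rv)\le\|y\|/\sqrt K\}.$$

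Let $g_0(y)\triangleq\frac\mu2\|y\|^2$.

**Lemma 2.** *Let $0<\mu<L$ and $0<\rho\le L$. For each unit vector $v$, there is a function $g_v$ satisfying A2 and A3, with minimum value $0$ and solution set $\mathcal S_v$. Its value and gradient agree with those of $g_0$ at every point outside $W_v\setminus\{0\}$.*

The construction inverts the Moreau envelope used in Lemma 1. For this reason no constant is lost between the two lemmas.

### 4.3 Finding Hidden Directions

We call a round of Algorithm 1 *flat* if

$$\|s^\perp\|\le ht\quad\text{for all } s\in\mathcal S \text{ with } \|a(s)\|_\infty\le3. \tag{9}$$

**Lemma 3.** *Suppose that A1-A4 hold and the list has at most $N$ points. Then $\mathcal B(1/(2N))\subset C$. If the round is not flat, each probe gives a new point with probability at least $K^{-n/2}/(32n)$.*

**Lemma 4.** *In the setting of Lemma 3, suppose that the round is flat. Then test (7) accepts every $a\in C$ and rejects every $a$ with $\operatorname{dist}(a,C)>12nN\alpha h/\Gamma$.*

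Each new point at least doubles $\det(\Sigma+\zeta^2I)$, so there are only polynomially many rounds. Only the probes have exponential cost.

## 5 Toy Example

The instances of Theorem 1 also show directly how the relaxation (1) fails. Let $\tau^2=16\epsilon$ and $\sigma^2=1-\tau^2$, with $\tau,\sigma>0$. For a unit vector $\xi\perp e$, put $v=\tau e+\sigma\xi$. We take

$$\mathcal X=[0,1],\qquad f(x,y)=\tfrac12\|y-xe\|^2+\tfrac12(x-1)^2,\qquad g\in\{g_0,g_v\}. \tag{10}$$

With $g_0$, the minimizer of $\varphi$ is $1/2$. With $g_v$, we have

$$\varphi(x)=\tfrac12\sigma^2x^2+\tfrac12(x-1)^2\quad\text{on }[0,1],$$

and the minimizer is $1/(2-\tau^2)$.

Now take $g=g_v$ and $0<\delta<\mu/2$, and let $r=\sqrt{2\delta/\mu}$. The triple

$$x=\frac{1+r}2,\qquad y=re,\qquad \lambda=\frac{1-r}{2\mu r}>0$$

satisfies the KKT conditions for minimizing $f$ subject to $g_0(y)\le\delta$. That problem is convex with a strongly convex objective, so $(x,y)$ is its unique solution.

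Since $K\sigma^2>1$, we have $re\notin W_v$, and therefore $g_v=g_0$ near $re$. Thus $(x,y)$ is both a KKT point and a strict local minimizer of (1) with $g=g_v$.

As $\delta\to0$, these points converge to $(1/2,0)$. At this limit, $\varphi'(1/2)=-\tau^2/2\ne0$, and $y=0$ does not minimize $f(1/2,\cdot)$ over $\mathcal S_v$. So the relaxation creates a spurious local minimizer in a convex problem for every small $\delta$.

## 6 Concluding Remarks

With Lipschitz gradients alone, the PŁ condition does not make BO tractable. Under A1-A4 and at inverse-polynomial accuracy $\epsilon\le1/(16n)$, the query complexity is $K^{n/2}$ up to polynomial factors. This is consistent with KKT guarantees for (1), but it shows that they cannot be converted efficiently into stationarity guarantees for (2).

The results have the following limits.

- The hard functions are not twice differentiable, so the lower bounds do not apply under Lipschitz Hessians.
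- The matching upper bound needs A4.
- Theorem 3 concerns a fixed $x$. We have not proved that the exponent in part (b) is optimal for $1<\alpha<\sqrt K$.
- We have not optimized the polynomial factors.

# Supplementary Material

## A Preliminaries

### A.1 Error Bound

Under A1 and A3, [20, Theorem 2] gives

$$\operatorname{dist}(y,\mathcal S(x))\le\|\nabla_yg(x,y)\|/\mu. \tag{11}$$

### A.2 Spherical Caps

Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$. For a fixed unit vector $u$ and $0<\theta\le\pi/2$,

$$\frac{\sin^{k-1}\theta}{4k}\le\Pr[\angle(\xi,u)\le\theta]\le\frac{\sin^{k-1}\theta}2. \tag{12}$$

For $k=1$, the probability is $1/2$. For $k\ge2$, it equals $J(\theta)/(2J(\pi/2))$, where

$$J(\theta)=\int_0^\theta\sin^{k-2}\psi\,d\psi=\sin^{k-1}\theta\int_0^1\frac{r^{k-2}}{\sqrt{1-r^2\sin^2\theta}}\,dr.$$

The last integral lies between $1/(k-1)$ and $J(\pi/2)$, and $J(\pi/2)\le\pi/2$. This proves (12).

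### A.3 Optimization from Membership Tests

We use [23, Theorem 4.3.13]. It concerns a convex body $C$ with known inner and outer balls, and a convex function $F$ on $\mathbb R^k$ given by an evaluation oracle. The body is given by a weak membership oracle. For any point and tolerance, this oracle correctly asserts either that the point is within the tolerance of $C$, or that the ball of that radius about the point is not contained in $C$.

The theorem states that, for $\nu'>0$, one can find in oracle-polynomial time a point $\hat a$ within $\nu'$ of $C$ such that $F(\hat a)\le F(a)+\nu'$ whenever $a+\mathcal B(\nu')\subset C$. We need the following form.

**Fact 1.** *There is an increasing polynomial $P$ with the following property. Let $C$ be closed and convex with $\mathcal B(r)\subset C\subset[-3,3]^k$, where $0<r\le1$. Let $F$ be convex with $|F(a)|\le Z(1+\|a\|^2)$, where $Z\ge1$. Let $0<\nu<1$ and $Q\ge P(k+\log(Z/(r\nu)))$.*

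*Suppose that a test accepts all points of $C$ and rejects all points farther than $2^{-Q}$ from $C$. Then at most $Q$ tests and $Q$ evaluations of $F$ suffice to find $a\in C$ with $F(a)\le\min_CF+\nu$.*

Indeed, a polynomial-time algorithm requests only tolerances with polynomially many bits, so the test serves as its oracle. Put $\lambda=\nu'/r\le1$, and let $a^*$ minimize $F$ on $C$. Then

$$(1-\lambda)a^*+\mathcal B(\nu')\subset C,\qquad \hat a/(1+\lambda)\in C.$$

By convexity, each of these two contractions raises $F$ by $\mathcal O(\lambda kZ)$. It therefore suffices to take $\nu'$ to be a small multiple of $r\nu/(kZ)$ and to return $\hat a/(1+\lambda)$.

## B Analysis of the Bottom-Layer

### B.1 Proof of Lemma 1

Subtract a constant so that $\min g=0$. Define

$$E(z)=\min_y\Big\{g(y)+\frac p2\|y-z\|^2\Big\},\qquad L_p=\frac{Lp}{L+p},\qquad \mu_p=\frac{\mu p}{\mu+p}.$$

The inner objective is $\gamma\mu$-strongly convex and $(L+p)$-smooth, with $L+p\le3L$. Let $y(z)$ be its minimizer, and put $u(z)=p(z-y(z))=\nabla g(y(z))$. The envelope $E$ is continuous and nonnegative, and it vanishes exactly on $\mathcal S$. Also $u=0$ on $\mathcal S$.

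*Step 1: properties of the envelope.* Use the trial point $y(z)+\frac p{L+p}d$ in the definition of $E(z+d)$. By A2,

$$E(z+d)\le E(z)+\langle u(z),d\rangle+\frac{L_p}2\|d\|^2. \tag{13}$$

Taking $z$ to be a nearest point of $\mathcal S$ to $w$ gives $E(w)\le\frac{L_p}2\operatorname{dist}^2(w,\mathcal S)$. By A3,

$$E(z)=g(y(z))+\frac{\|u(z)\|^2}{2p}\le\frac{\|u(z)\|^2}{2\mu_p}. \tag{14}$$

Finally,

$$\frac{L_p}{\mu_p}=\frac{1+p/\mu}{1+p/L}\le(1+\gamma)K.$$

*Step 2: one update.* Each inner gradient step multiplies the squared distance to $y(z^r)$ by at most $1-\gamma/(3\kappa)$. Hence $\|y^r-y(z^r)\|\le\gamma\|z^r-y(z^r)\|$.

Write $u^r=u(z^r)$, $d^r=p(z^r-y^r)$ and $E_r=E(z^r)$. Then

$$\|d^r-u^r\|\le\gamma\|u^r\|,\qquad z^{r+1}-z^r=-\frac{\gamma}{L_p}d^r.$$

It follows that $(1-\gamma)\|u^r\|\le\|d^r\|\le(1+\gamma)\|u^r\|$ and $\langle u^r,d^r\rangle\ge(1-2\gamma)\|u^r\|\|d^r\|$. Substituting in (13) gives

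$$E_r-E_{r+1}\ge(1-3\gamma)\|u^r\|\,\|z^{r+1}-z^r\|. \tag{15}$$

*Step 3: rate and path length.* Since $(1-3\gamma)(1-\gamma)\ge1/2$, inequalities (14) and (15) give

$$E_r-E_{r+1}\ge\frac{\gamma\|u^r\|^2}{2L_p}\ge\frac\gamma{2K}E_r.$$

Combining (14) and (15) with $E_r-E_{r+1}\le2\sqrt{E_r}(\sqrt{E_r}-\sqrt{E_{r+1}})$ also gives

$$\|z^{r+1}-z^r\|\le\frac{\sqrt{2/\mu_p}}{1-3\gamma}\Big(\sqrt{E_r}-\sqrt{E_{r+1}}\Big).$$

This holds trivially if $E_r=0$.

For $\gamma\le1/8$, we have $\sqrt{1+\gamma}/(1-3\gamma)\le1+6\gamma$. Therefore,

$$\sum_{j\ge r}\|z^{j+1}-z^j\|\le\exp\Big(-\frac{r\gamma}{4K}\Big)\,\alpha\operatorname{dist}(w,\mathcal S).$$

So the sequence converges, and its limit lies in $\mathcal S$ because $E_r\to0$. Taking $r=0$ proves the first claim. Taking $r$ to be the last index proves the second. $\square$

### B.2 Proof of Theorem 3(a)

Let $w^r=y^r-\nabla f(y^r)/L_f$, and call $\Pi$ with $\eta=\epsilon/(\epsilon+\|\nabla f(y^r)\|/L_f)$. By Lemma 1 and induction, all iterates are within $\epsilon$ of $\mathcal S$. Smoothness of $f$ and Lemma 1 give

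$$
\begin{aligned}
2L_f\big(f(y^r)-f(y^{r+1})\big)&\ge\|\nabla f(y^r)\|^2-L_f^2\|y^{r+1}-w^r\|^2\\
&\ge\alpha^2\Big(\mathcal G(y^r)-(1-\alpha^{-2})\|\nabla f(y^r)\|^2\Big).
\end{aligned}
$$

Stop at the first $r$ for which the left side is below $\epsilon^2$. Then $y^r$ is $(\alpha,\epsilon)$-stationary, and $r\le2L_f\Delta/\epsilon^2$.

Up to that time, $f(y^r)\le f(y^0)$, so $\|\nabla f(y^r)\|^2\le2L_f\Delta$. This bounds $\log(1/\eta)$, and each call to $\Pi$ uses $\widetilde{\mathcal O}(\kappa K\gamma^{-2})$ queries. $\square$

## C Lower Bounds

### C.1 Proof of Lemma 2

Put $\mu_\rho=\mu\rho/(\mu+\rho)$ and $L_\rho=L\rho/(L+\rho)$. Then $\mu_\rho<L_\rho<\rho$ and $L_\rho/\mu_\rho=K$. Define

$$H_0(c)=\frac{\mu_\rho}2\|c\|^2,\qquad H_1(c)=\frac{L_\rho}2\operatorname{dist}^2(c,\mathcal S_v),\qquad H=\min\{H_0,H_1\},$$

$$g_v(y)=\max_c\Big\{H(c)-\frac\rho2\|c-y\|^2\Big\}. \tag{16}$$

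*Step 1: curvature.* The function $H-\frac{L_\rho}2\|\cdot\|^2$ is a minimum of concave functions. So the objective in (16) is $(\rho-L_\rho)$-strongly concave.

Let $c$ be its maximizer, and put $u=\rho(c-y)$. Strong concavity gives

$$H(c+d')\le H(c)+\langle u,d'\rangle+\frac{L_\rho}2\|d'\|^2\quad\text{for all }d'. \tag{17}$$

Using (17) in the definition of $g_v(y+d)$, we obtain

$$g_v(y+d)-g_v(y)-\langle u,d\rangle\le\max_{d'}\Big\{\frac{L_\rho}2\|d'\|^2-\frac\rho2\|d'-d\|^2\Big\}=\frac L2\|d\|^2.$$

Using $c$ itself as a trial point bounds the same quantity below by $-\frac\rho2\|d\|^2$. Thus $\nabla g_v(y)=u$ and A2 holds. Since $\rho\le L$, the gradient is $L$-Lipschitz.

*Step 2: solution set.* We have $g_v\ge H\ge0$, and $H$ vanishes only on $\mathcal S_v$. If $y\in\mathcal S_v$, then $H(c')\le\frac{L_\rho}2\|c'-y\|^2$ for all $c'$, so $g_v(y)=0$.

*Step 3: the PŁ condition.* We claim that $\|u\|^2\ge2\mu_\rho H(c)$.

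If $H_1(c)<H_0(c)$, then $H=H_1$ near $c$. So $u=\nabla H_1(c)$ and $\|u\|^2=2L_\rho H(c)$, which proves the claim in this case.

Otherwise, $H(c)=H_0(c)$. Let $\bar c$ be the projection of $c$ onto $\mathcal S_v$. Since $\mathcal S_v$ is convex and contains $0$, we have $\langle c-\bar c,\bar c\rangle\ge0$. Hence

$$\langle\nabla H_0(c),c\rangle=2H(c),\qquad \langle\nabla H_1(c),c\rangle=L_\rho\langle c-\bar c,c\rangle\ge2H_1(c)\ge2H(c).$$

The directional derivative of $H$ at $c$ along $c$ is therefore at least $2H(c)$. By (17), $\langle u,c\rangle\ge2H(c)=\mu_\rho\|c\|^2$. So $\|u\|\ge\mu_\rho\|c\|$, which again proves the claim.

Consequently,

$$g_v(y)=H(c)-\frac{\|u\|^2}{2\rho}\le\Big(\frac1{\mu_\rho}-\frac1\rho\Big)\frac{\|u\|^2}2=\frac{\|\nabla g_v(y)\|^2}{2\mu}.$$

*Step 4: agreement with $g_0$.* If $H$ is replaced by $H_0$ in (16), the maximum is $g_0(y)$, attained at $c_0=(1+\mu/\rho)y$. Hence $g_v\le g_0$.

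If $y\notin W_v$, then $c_0\notin W_v$, and

$$H_1(c_0)\ge\frac{L_\rho}2\operatorname{dist}^2(c_0,\mathbb Rv)>\frac{L_\rho}{2K}\|c_0\|^2=H_0(c_0).$$

So $g_v=g_0$ on the complement of $W_v$. This set is open, so the gradients agree there too. At the origin, both values and both gradients are zero. $\square$

### C.2 Probability of Detection

Let $\sigma,\tau>0$ satisfy $\sigma^2+\tau^2=1$ and $K\sigma^2>1$. Let $v=\tau e+\sigma\xi$, with $\xi$ uniform on the unit sphere of $e^\perp$. We claim that, for every fixed $y\ne0$,

$$\Pr[y\in W_v]\le\pi_0\triangleq(K\sigma^2)^{-(n-2)/2}. \tag{18}$$

The event $y\in W_v$ is the same as $\operatorname{dist}(v,\mathbb Ry)\le1/\sqrt K$. Let $y'$ be the projection of $y$ onto $e^\perp$. Projecting onto $e^\perp$ shows that the event implies

$$\operatorname{dist}(\xi,\mathbb Ry')\le\frac1{\sigma\sqrt K}<1.$$

This is impossible if $y'=0$. Otherwise, it places $\xi$ in one of two caps with $\sin\theta=1/(\sigma\sqrt K)$. Applying (12) with $k=n-1$ proves (18).

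Now run an algorithm on $g_0$ and on $g_v$, with the same $f$ and the same random seed. The queries in the first run are independent of $v$. By Lemma 2 and induction, the runs coincide unless one of those queries has $y\in W_v\setminus\{0\}$. Hence two runs of at most $T$ queries differ with probability at most $T\pi_0$.

### C.3 Proof of Theorem 1

We use the family (10), which satisfies A1-A4 with the stated constants by Lemma 2. Since $f$ is coercive, it also satisfies the coercivity assumption of [1].

On each instance,

$$\varphi(x)=\tfrac12\operatorname{dist}^2(xe,\mathcal S)+\tfrac12(x-1)^2$$

is continuously differentiable and $1$-strongly convex on $\mathbb R$. Its minimizer $x^*$ lies in $(0,1)$.

Suppose that $x\in\mathcal X$ and $x>x^*+2\epsilon$. Then every element of $\partial_\epsilon\varphi(x)$ is at least $x-\epsilon-x^*>\epsilon$, and $N_{\mathcal X}(x)\subset[0,\infty)$. So $x$ is not $\epsilon$-stationary. The case $x<x^*-2\epsilon$ is symmetric. Thus every $\epsilon$-stationary point is within $2\epsilon$ of $x^*$.

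The minimizers for $g_0$ and $g_v$ differ by

$$\frac1{2-\tau^2}-\frac12>\frac{\tau^2}4=4\epsilon,$$

so no output is correct for both. The run on $g_0$ is correct with probability at least $2/3$. By Section C.2, the run on a random $g_v$ is then correct with probability at most $1/3+T\pi_0$. Hence $T\ge1/(3\pi_0)$, where $\sigma^2=1-16\epsilon$. $\square$

### C.4 Proof of Theorem 3(b)

Take $g=g_v$ with $\sigma=1/\alpha'$. Then $\operatorname{dist}(e,\mathcal S_v)=\sigma$ and $\mathcal G(y)=\|y-e\|^2-\sigma^2$.

An $(\alpha,\epsilon)$-stationary point $y$ therefore satisfies $\|y-e\|\le\alpha(\sigma+\epsilon)$. By the bound on $\epsilon$,

$$\|y\|\ge1-\alpha/\alpha'-\alpha\epsilon\ge\sqrt K\,\epsilon.$$

Since also $\operatorname{dist}(y,\mathbb Rv)\le\epsilon$, we get $y\in W_v\setminus\{0\}$.

Treat the output as one more query. Success on $g_v$ requires one of the $T+1$ points of the run on $g_0$ to lie in $W_v\setminus\{0\}$. By (18), $2/3\le(T+1)\pi_0$. $\square$

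### C.5 Proof of Corollary 2

Fix a family of binary codes of polynomial length that can be encoded, and decoded from a constant fraction $\varrho>0$ of errors, in polynomial time [25]. Let $K_0=1+2/\varrho$.

Consider a Boolean formula with at most one satisfying assignment. If there is none, let $g=g_0$. Otherwise, let $c\in\{\pm1\}^{n-1}$ encode the assignment, and let $g=g_v$ with

$$v=\frac1{\sqrt2}\Big(1,\frac{c}{\sqrt{n-1}}\Big).$$

We first show that $g$ can be evaluated without knowing the assignment. Suppose that $y\in W_v\setminus\{0\}$, and write $y=sv+y'$ with $y'\perp v$. Then $\|y'\|^2\le s^2/(K-1)$. So the signs of $y_2,\dots,y_n$ differ from those of $sc$ in at most $2(n-1)/(K-1)\le\varrho(n-1)$ places.

Given any $y$, the program decodes this sign pattern and its negative, and tests both results on the formula. If one satisfies it, the program knows $v$. It then computes $g_v(y)$ and $\nabla g_v(y)$ from the strongly concave problem (16), in polynomial time. Otherwise, it returns the value and gradient of $g_0$, which are correct by Lemma 2.

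Here $\tau^2=1/2=16\epsilon$ with $\epsilon=1/32$. By Section C.3, an $\epsilon$-stationary point of (10) determines whether the formula is satisfiable. A randomized polynomial-time algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$ [26]. $\square$

## D Upper Bounds

### D.1 Parameters

With $P$ as in Fact 1, define the following functions of an integer $N\ge1$:

$$h=6nN,\qquad Z=N(R+1)^2(1+\ell_f+L_f),\qquad Q=\big\lceil P\big(n+\log(8NZ/\epsilon)\big)\big\rceil,$$

$$\Gamma=2^Q\cdot12nN\alpha h\,\frac{1+\ell_f}{\epsilon},\qquad \zeta=\Gamma^{-2n-3},\qquad M=\big\lceil32nK^{n/2}\log(N/\omega)\big\rceil.$$

Let $N$ be the least positive integer with

$$2^N>\Big(\frac{(N+1)(R+1)^2+1}{\zeta^2}\Big)^n. \tag{19}$$

The logarithm of the right side depends on $N$ only polylogarithmically. So $N$, $Q$ and $\log(1/\zeta)$ are polynomial in $n$ and $\log(2K(1+R)(1+\ell_f+L_f)/\epsilon)$.

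In every round,

$$\zeta\le t/\Gamma,\qquad t\le\Gamma^{-2},\qquad \|a(y)-a(y')\|\le\frac{\|y-y'\|}{t\Gamma}. \tag{21}$$

All listed points lie in the convex set $\mathcal S+\mathcal B(\zeta)\subset\mathcal B(R+1)$. If there are at most $N$ of them, then $\|A\|^2\le\operatorname{tr}\Sigma\le N(R+1)^2$.

### D.2 Proof of Lemma 3

*Step 1: an inner ball.* Let $Y$ have columns $q_l-b$ for $l=1,\dots,i$. Then $YY^\top=\Sigma$ and $Y\mathbf 1=0$.

By the singular value decomposition, for each $a$ there is $\lambda\perp\mathbf 1$ with $Aa=Y\lambda$ and $\|\lambda\|=\|a\|$. If $\|a\|\le1/N$, then

$$b+Aa=\sum_l\Big(\frac1i+\lambda_l\Big)q_l$$

is a convex combination. Hence

$$b+Aa\in\mathcal S+\mathcal B(\zeta)\quad\text{whenever }\|a\|\le1/N. \tag{22}$$

By (21), $\mathcal B(1/N)\subset a(\mathcal S)+\mathcal B(\Gamma^{-2})$. Comparing support functions gives $\mathcal B(1/(2N))\subset a(\mathcal S)$, and therefore $\mathcal B(1/(2N))\subset C$.

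*Step 2: a segment leaving $V$.* Suppose that (9) fails at $s\in\mathcal S$. Put

$$v=\frac{s^\perp}{\|s^\perp\|},\qquad \chi=\frac t{\|s^\perp\|}<\frac1h,\qquad a'=-\frac{\chi}{1-\chi}\,a(s).$$

Then $\|a'\|\le6\sqrt n/h\le1/N$, and

$$b+tv=\chi s+(1-\chi)(b+Aa').$$

By (22) and convexity, the whole segment from $b$ to $b+tv$ lies in $\mathcal S+\mathcal B(\zeta)$.

*Step 3: detecting the segment.* Define $\theta\in(0,\pi/2)$ by

$$\sin\theta=\frac{1-1/n}{\alpha}=\frac{n-1}{n+1}\,K^{-1/2}.$$

Suppose that a probe has $\angle(u,v)\le\theta$, and put $w=b+tu$. Then $\operatorname{dist}(w,\mathcal S)\le t\sin\theta+\zeta$. By Lemma 1, the point $q=\Pi(w)$ satisfies

$$\|q-w\|\le(1-1/n)t+\alpha\zeta.$$

Since $\|w^\perp\|=t$, we obtain $\|q^\perp\|\ge t/n-\alpha\zeta\ge t/(2n)$.

On $V^\perp$, the eigenvalues of $\Sigma+\zeta^2I$ are at most $2t^2/\Gamma^2$. So the left side of (6) is at least $\Gamma^2/(8n^2)\ge2$, and $q$ is new.

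For $n\ge3$, we have $((n-1)/(n+1))^n\ge1/8$. By (12), applied in $V^\perp$, the event $\angle(u,v)\le\theta$ has probability at least

$$\frac{\sin^n\theta}{4n}\ge\frac{K^{-n/2}}{32n}.\qquad\square$$

### D.3 Proof of Lemma 4

Let $a\in C$, and choose $s\in\mathcal S$ with $a(s)=a$. By (9),

$$\operatorname{dist}(b+Aa,\mathcal S)\le\|s^\perp\|\le ht.$$

By Lemma 1, the test accepts $a$.

Conversely, suppose that $a$ is accepted. Then $\operatorname{dist}(b+Aa,\mathcal S)\le\alpha ht+\zeta\le2\alpha ht$. By (21), $a$ is within $d\triangleq2\alpha h/\Gamma$ of $a(\mathcal S)$.

Since $\mathcal B(d)\subset2Nd\cdot a(\mathcal S)$ and $a(\mathcal S)$ is convex, the point $a/(1+2Nd)$ lies in $a(\mathcal S)$. It also lies in the cube, and hence in $C$. Therefore,

$$\operatorname{dist}(a,C)\le2Nd\,\|a\|\le\frac{12nN\alpha h}{\Gamma}.\qquad\square$$

### D.4 Proof of Theorem 2

*Step 1: number of rounds.* Appending $q$ to a list of $i$ points adds $\frac i{i+1}(q-b)(q-b)^\top$ to $\Sigma$. If $q$ is new, the matrix determinant lemma and (6) show that $\det(\Sigma+\zeta^2I)$ at least doubles.

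This determinant starts at $\zeta^{2n}$. With $N+1$ points, it is at most $((N+1)(R+1)^2+1)^n$. By (19), the list never reaches $N+1$ points. So there are at most $N$ rounds.

*Step 2: flatness.* Condition on the history before a round. If the round is not flat, Lemma 3 shows that it passes step 3 without finding a new point with probability at most

$$\exp\big(-MK^{-n/2}/(32n)\big)\le\omega/N.$$

So, with probability at least $1-\omega$, every round that reaches step 4 is flat. We work on this event.

Lemmas 3 and 4 and the choice of $\Gamma$ allow us to apply Fact 1 with $r=1/(2N)$ and $\nu=\epsilon/4$. The growth condition in Fact 1 holds for $F(a)=\pm a_j$. By A1 and the bound on $\|A\|$, it also holds for $F(a)=f(b+Aa)-f(b)$. If $k=0$, these optimizations are trivial.

*Step 3: the last round covers $\mathcal S$.* Let $a\in C$ be one of the points found in step 4, and let $q=\Pi(b+Aa)$. Since $a$ passes test (7), inequality (21) gives

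$$\|a(q)-a\|\le\alpha h/\Gamma\le1/4.$$

If $\|a(q)\|_\infty\ge2$, then $q$ is new, because the eigenvalues of $\Sigma$ on $V$ exceed $\zeta^2$.

In the last round, no such point is new. Hence $\max_C|a_j|\le2+\frac14+\frac14<3$ for every $j$. The set $a(\mathcal S)$ is convex and contains $0$. If it had a point outside the cube, then $C$ would meet the boundary of the cube. So $a(\mathcal S)=C$, and (9) applies to every $s\in\mathcal S$.

*Step 4: accuracy.* Let $s^*$ minimize $f$ on $\mathcal S$. Let $a$ be the point found in step 5, and let $q=\Pi(b+Aa)$.

The point $b+A\,a(s^*)$ is within $ht$ of $s^*$, and $q$ is within $\alpha ht$ of $b+Aa$. All these points lie in $\mathcal B(R+1)$. Therefore,

$$f(q)\le f(b+Aa)+\ell_f\alpha ht\le f(s^*)+\frac\epsilon4+2\ell_f\alpha ht\le\varphi(x)+\epsilon.$$

Also $\operatorname{dist}(q,\mathcal S)\le\zeta\le\epsilon$, which gives $f(q)\ge\varphi(x)-\ell_f\zeta\ge\varphi(x)-\epsilon$.

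*Step 5: query count.* We cut off each use of Fact 1 after $Q$ tests and $Q$ evaluations, so that the count also holds on the failure event. A round then makes at most $M+(2n+1)(Q+1)$ calls to $\Pi$ and $Q+1$ further evaluations of $f$.

Each input $w$ of $\Pi$ has norm polynomial in $n$, $N$ and $R$. We may take $\eta=\zeta/(1+\|w\|+R)$, so each call uses $\mathrm{poly}(n,\kappa,\log(1/\zeta))$ queries. Multiplying by $N$ rounds gives the stated bound. $\square$

### D.5 Proof of Corollary 1

*Step 1: smoothing.* Let $x,x'\in\mathcal X+\mathcal B(1)$ and $y\in\mathcal S(x)$. By (11),

$$\operatorname{dist}(y,\mathcal S(x'))\le\frac{L_g}{\mu}\|x-x'\|.$$

So $\varphi$ is Lipschitz on $\mathcal X+\mathcal B(1)$, with constant $\ell_\varphi=(1+\ell_f)(1+L_g/\mu)$.

Let $\varphi_\epsilon(x)$ be the average of $\varphi$ over the ball of radius $\epsilon$ about $x$. By [24], for $x\in\mathcal X$ the gradient $\nabla\varphi_\epsilon(x)$ equals the expectation of (8) and belongs to $\partial_\epsilon\varphi(x)$. Formula (8) shows that each sample has norm at most $m\ell_\varphi$. It also shows that $\nabla\varphi_\epsilon$ is $\Lambda$-Lipschitz on $\mathcal X$, where $\Lambda=m\ell_\varphi/\epsilon$.

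*Step 2: gradient estimates.* Evaluate $\varphi$ to accuracy $\epsilon^2/(16m)$ using Theorem 2. This changes each sample by at most $\epsilon/16$. By Chebyshev's inequality, averaging polynomially many samples gives a vector $d$ with

$$\|d-\nabla\varphi_\epsilon(x)\|\le\epsilon/8,$$

except with any prescribed inverse-polynomial probability.

*Step 3: descent.* Put $x^+=\mathcal P_{\mathcal X}(x-d/\Lambda)$ and $D=\Lambda(x-x^+)$. Then $D-d\in N_{\mathcal X}(x^+)$, so

$$\operatorname{dist}\big(0,\nabla\varphi_\epsilon(x^+)+N_{\mathcal X}(x^+)\big)\le2\|D\|+\epsilon/8.$$

If $\|D\|\le3\epsilon/8$, we return $x^+$, which is $\epsilon$-stationary. Otherwise, smoothness and the projection inequality $\langle d,D\rangle\ge\|D\|^2$ give

$$\varphi_\epsilon(x)-\varphi_\epsilon(x^+)\ge\frac{\|D\|}\Lambda\Big(\frac{\|D\|}2-\frac\epsilon8\Big)\ge\frac{3\epsilon^2}{128\Lambda}.$$

The function $\varphi_\epsilon$ varies by at most $\ell_\varphi\operatorname{diam}\mathcal X$ on $\mathcal X$, so there are polynomially many steps. A union bound over all estimates and all calls to Algorithm 1 completes the proof. $\square$
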